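# SATURATION IS NOT ENOUGH: GRADIENT DESCENT CAN NEED EXPONENTIAL WIDTH TO FIT A QUADRATIC NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic network on $M$ inputs becomes effectively regular once it has order $M^2$ hidden units. From that width on, Bayesian prediction and maximum likelihood generalize at the same rate. We ask how wide the network must be before gradient descent joins them, and find that the answer can be exponential in $M$. We train both layers from a Gaussian or spherical initialization at the mean-field scale. For a large class of teachers, and all widths between $M^2$ and $e^{cM}$, every output weight ends with the same sign and no negative eigenvalue of the teacher is learned. For the teacher $x_1^2+\dots+x_{M-1}^2-x_M^2$ and a small spherical initialization, the critical width is $K^{M+o(M)}$, where $K$ is the factor by which a typical hidden weight grows in training. Below this width gradient descent is inconsistent. Above it, gradient descent finds the maximum-likelihood estimator.

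## 1 INTRODUCTION

The paper *Effective Regularity* (Anonymous, 2027; hereafter ER) compares Bayesian prediction, maximum likelihood and gradient descent in singular models. Its nonlinear example is the network $\sum_{h\le H}a_h(b_h^\top x)^2$, whose function class has dimension $D=\binom{M+1}{2}$. ER proves that this network is *saturated* when $H\ge 3D$: at every truth, Bayes and maximum likelihood both have leading error $D/(2n)$.

For gradient descent, ER gives experiments. Some runs are trapped when the width matches the rank of the truth. None is trapped in the saturated regime, which is tested at $M=2$ and $M=3$. This suggests a question: **does the width that saturates the statistics also suffice for the optimizer?**

There are reasons to expect so. With the hidden layer frozen, training is a convex problem and width $D$ suffices. With suitable output weights frozen, width $2M$ removes all bad local minima. We show that when both layers are trained, no polynomial width suffices.

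**Contributions.**

1. For teachers with trace of order $M$ and a spectral gap, gradient flow converges to the best positive semidefinite approximation of the teacher at every width from $M^2$ to $e^{cM}$ (Theorem 1).
2. For one teacher we find the exact exponential rate of the critical width, proving failure below it and global convergence above it (Theorem 2).
3. Both conclusions pass to discrete gradient descent on a large sample (Corollary 3).

## 2 PRELIMINARIES

**Model.** The data are $X\sim\mathcal N(0,I_M)$ and $Y=X^\top G^*X+\varepsilon$, with independent standard normal noise. The symmetric matrix $G^*$ is the **teacher**, with eigenvalues $\mu_i$. The weights $w=(a_h,b_h)_{h\le H}$ represent $G=\Phi(w)=\sum_h a_hb_hb_h^\top$. We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius product.

**Loss.** The excess generalization loss and its negative gradient are

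$$\mathcal L(G)=\|G-G^*\|_F^2+\tfrac12\big(\operatorname{tr}(G-G^*)\big)^2,\qquad R(G)=2(G^*-G)+\operatorname{tr}(G^*-G)\,I.$$

**Gradient flow** means $\dot w=-\nabla(\mathcal L\circ\Phi)$. It exists for all time, because $\int|\dot w|^2dt$ is at most the initial loss.

**Initialization.** We consider two schemes with scale $\beta>0$.

- *Gaussian:* all entries of $w$ are independent $\mathcal N(0,\beta^2/M)$.
- *Spherical:* $a_h=0$, and the $b_h$ are independent and uniform on the sphere of radius $\beta$.

**Mean-field scale.** Put $a_h=\beta v_h$, $b_h=\beta u_h$ and $\kappa=H\beta^3/M$, and multiply time by $\beta$. With $\operatorname{avg}$ denoting the average over $h$, the flow becomes

$$\dot v_h=u_h^\top Ru_h,\qquad \dot u_h=2v_hRu_h,\qquad G=\kappa M\operatorname{avg}(v_hu_hu_h^\top),\tag{1}$$

where $R=R(G)$. Each $|u_h|^2-2v_h^2$ is conserved. We hold $\kappa$ fixed as $M$ and $H$ grow. Small $\kappa$ means small initialization.

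**The semidefinite fit.** Suppose $\operatorname{tr}G^*>0$. Let $\tau\ge0$ be the unique solution of $\operatorname{tr}(G^*-\tau I)_+=\operatorname{tr}G^*+2\tau$, and set

$$G^+=(G^*-\tau I)_+,\qquad N=-R(G^+)=2(\tau I-G^*)_+ .$$

Then $NG^+=0$. With $E=G-G^+$,

$$F:=\mathcal L(G)-\mathcal L(G^+)=\langle N,G\rangle+\|E\|_F^2+\tfrac12(\operatorname{tr}E)^2.\tag{2}$$

Hence $G^+$ minimizes $\mathcal L$ over $G\succeq0$. Its loss is at least $\sum_{\mu_i<0}\mu_i^2$.

## 3 A RUNNING EXAMPLE: THE LORENTZ TEACHER

Let $G^*=I-2ee^\top$ for a unit vector $e$. Here $\tau=1/(M+1)$, $G^+=(1-\tau)(I-ee^\top)$ and $\mathcal L(G^+)=1+\tau$. Write $u_h=x_h+y_he$ with $x_h\perp e$, and take the spherical initialization. The following picture is informal; Appendix D proves it.

**The trace is fitted first.** At the start $R\approx MI$, so all units grow radially and acquire the same positive output weight. Growth stops when the trace is matched, at $|u_h|\approx K$, where $K>1$ solves

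$$\kappa K^2\sqrt{(K^2-1)/2}=1.\tag{3}$$

**The negative direction is then erased.** The remaining residual is a negative multiple of $ee^\top$. It shrinks $y_h$ and leaves $x_h\approx Kx_h(0)$ unchanged. By conservation, $2v_h^2=|x_h|^2+y_h^2-1$. A unit can therefore change sign only if $|x_h(0)|<1/K$, and this event has probability $K^{-M+o(M)}$.

## 4 SIGN COLLAPSE

**Definition 1 (Admissible teacher).** For $g\in(0,1)$, a teacher is **$g$-admissible** if $\|G^*\|\le1$, $\operatorname{tr}G^*\ge gM$, and no eigenvalue of $G^*$ lies in $(\tau-g,\tau+g)$.

**Theorem 1 (Sign collapse).** *Fix $g\in(0,1)$ and $\kappa>0$. There are $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, let $G^*$ be $g$-admissible, and let*

$$M^2\le H\le e^{cM}.$$

*Under either initialization, with probability at least $1-e^{-cM}$, gradient flow converges to a point $w_\infty$ at which every $a_h$ is positive and $\Phi(w_\infty)=G^+$.*

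The proof is in Appendices B and C.

*Remark 1 (Size of the error).* A teacher with $k\le M/3$ eigenvalues $-1$ and all others $+1$ has $\tau=k/(M-k+2)$, so it is $\frac13$-admissible. The flow misses all $k$ negative eigenvalues, and its final loss is at least $k$.

*Remark 2 (The obstruction is dynamical).* Under the spherical initialization, the conservation laws confine each unit to a connected hyperboloid. A unit on it can represent any symmetric matrix of rank at most one. For $H\ge M$, the invariant set is therefore connected and contains global minimizers.

## 5 THE CRITICAL WIDTH

In the running example, both the trap and the escape from it can be controlled.

**Theorem 2 (Exact threshold).** *Take the Lorentz teacher and the spherical initialization with fixed $\kappa\in(0,1]$. Define $K$ by (3). Let $M\to\infty$ with $H=H(M)\ge M^2$. With probability tending to one, gradient flow converges, and:*

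*(a) if $\limsup H^{1/M}<K$, its limit has all $a_h>0$ and represents $G^+$;*

*(b) if $\liminf H^{1/M}>K$, its limit represents $G^*$.*

The proof is in Appendix D.

*Remark 3 (Running example).* At $\kappa=1/(2\sqrt6)$, typical hidden weights double in norm and the critical width is $2^{M+o(M)}$. For small $\kappa$ we have $K\sim2^{1/6}\kappa^{-1/3}$, so a smaller initialization raises the threshold.

## 6 THE CONNECTION TO MAXIMUM LIKELIHOOD

Let $\mathcal L_n(G)=\frac1{2n}\sum_{i\le n}(Y_i-X_i^\top GX_i)^2$. Its minimizer $\widehat G_n$ is the maximum-likelihood estimator. Let $\widehat G_n^+$ be its minimizer over $G\succeq0$.

**Corollary 3 (Gradient descent on a sample).** *Fix $M$, $H$, the teacher, and an initialization at which the conclusion of Theorem 1 or Theorem 2 holds. There is $\eta_0>0$ such that, almost surely, for all large $n$ and all step sizes in $(0,\eta_0]$, full-batch gradient descent on $\mathcal L_n\circ\Phi$ converges.*

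- *In the case of Theorem 1 or 2(a), its limit represents $\widehat G_n^+$, and $\mathcal L(\widehat G_n^+)\to\mathcal L(G^+)$.*
- *In the case of Theorem 2(b), its limit represents $\widehat G_n$.*

The proof is in Appendix E.

Take an indefinite admissible teacher and $3D\le H\le e^{cM}$. By ER (Proposition 4 with Theorems 1 and 2), Bayes and maximum likelihood have leading error $D/(2n)$. In the same network, for all but an exponentially small fraction of initializations, the error of small-step gradient descent tends to a positive constant.

## 7 WHERE THE RESULTS STOP

The theorems keep $\kappa$ fixed. They do not cover $\kappa\to0$ at fixed dimension, or the lazy limit $\kappa\to\infty$. Both initializations have $|a_h|\ll|b_h|$, and both layers use the same learning rate. This matters because a unit with $2a_h^2>|b_h|^2$ keeps its initial sign forever. The exact exponent is proved only in the setting of Theorem 2.

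## 8 RELATED WORK

**Landscapes of quadratic networks.** Soltanolkotabi et al. (2019) show that all local minima are global when the output weights are fixed, with at least $M$ of each sign. Venturi et al. (2019) exclude spurious valleys at width linear in $M$. With a trainable output layer, bad local minima are known to exist; see Kazemipour et al. (2019) and Arjevani et al. (2025). The latter also describe the critical points for Gaussian inputs. What is new here is that one such family of minima attracts nearly every random initialization up to exponential width, together with a matching convergence theorem.

**Dynamics of quadratic networks.** Sarao Mannelli et al. (2020) and Martin et al. (2026) analyze gradient flow with fixed positive output weights. The choice of signs does not arise there.

**Finite versus infinite width.** Mean-field theory gives global convergence results in the infinite-width limit (Chizat & Bach, 2018; Mei et al., 2018). Glasgow et al. (2025) identify problems in which polynomial width tracks that limit. Theorem 2 gives a quadratic target for which sufficiently wide networks succeed but the required width is exponential.

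**Other failures of gradient descent.** Holzmüller & Steinwart (2022) and Boursier & Flammarion (2025) construct data on which wide ReLU networks fail. The early alignment in the latter is the closest analogue of our first phase. Nurisso et al. (2024) derive obstructions from conservation laws; Remark 2 separates those from ours.

**Techniques.** We use the Łojasiewicz path-length argument, a square-root comparison familiar from matrix factorization (Ge et al., 2017), and the entropy Lyapunov function of replicator dynamics (Hofbauer & Sigmund, 1998).

## 9 DISCUSSION

Statistical saturation asks that the units span the function class. Optimization asks in addition that some unit end with the minority sign. In high dimension, concentration of measure makes the output weights move together, so such a unit can be exponentially rare. It remains open to find the exact exponent for general teachers and Gaussian initialization, and to remove the spectral gap from Theorem 1.

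# APPENDIX

**Standing conventions.** The teacher is $g$-admissible. Unless stated otherwise, $c$, $C$ and implied constants depend only on $g$ and $\kappa$, locally uniformly in $\kappa$. Constants $C_T$ may also depend on a time horizon $T$. Derivatives of norms are upper right derivatives.

Let $P_+$ project onto the range of $G^+$, and let $P_-=I-P_+$. Then

$$gP_+\preceq G^+\preceq P_+,\qquad 2gP_-\preceq N\preceq4P_-,\qquad m:=\operatorname{tr}G^+/M\in[g,1].$$

Differentiating (1) gives

$$\tfrac{d}{dt}\operatorname{tr}G=\kappa M\operatorname{avg}\big((|u_h|^2+4v_h^2)\dot v_h\big),\tag{4}$$

$$-\dot{\mathcal L}=\kappa M\operatorname{avg}(\dot v_h^2+|\dot u_h|^2)\ \ge\ 4(\min_hv_h)\operatorname{tr}(RGR).\tag{5}$$

The inequality in (5) holds when all $v_h\ge0$.

Let $U$ have columns $u_h$, let $V=\operatorname{diag}(v_h)$, and define the norm

$$\|U\|_\star=\max\Big\{\max_h|u_h|,\ \sup_{|x|=1}\sqrt M\,\big(\operatorname{avg}(x^\top u_h)^4\big)^{1/4}\Big\}.$$

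For a matrix $A$ and scalars $\xi_h$, the definition and Hölder's inequality give

$$\|AU\operatorname{diag}(\xi)\|_\star\le\|A\|\,\|U\|_\star\max_h|\xi_h|,\qquad \|M\operatorname{avg}(\xi_hu_hu_h'^\top)\|\le(\operatorname{avg}\xi_h^2)^{1/2}\|U\|_\star\|U'\|_\star.\tag{6}$$

## A TWO GRADIENT INEQUALITIES

**Lemma 1.** *Consider any quadratic loss on symmetric matrices whose Hessian is at least the identity. Let $G^+$ be its minimizer over $G\succeq0$ and $N$ its gradient there, and assume $G^++N\succeq gI$. At $G\succeq0$, let $R$ be the negative gradient and $F$ the excess loss over $G^+$. If $\|R+N\|\le g/4$, then $\operatorname{tr}(RGR)\ge gF/32$.*

*Proof.* Optimality gives $N\succeq0$ and $NG^+=0$. Hence $G^+\succeq gP_+$, $N\succeq gP_-$ and $F\ge\langle N,G\rangle+\frac12\|E\|_F^2$.

Put $Z=G^{1/2}-(G^+)^{1/2}$, so that $G^{1/2}Z+Z(G^+)^{1/2}=E$. Pairing this identity with $ZP_+$ gives $\sqrt g\,\|ZP_+\|_F\le\|E\|_F$. Also $\|ZP_-\|_F^2=\operatorname{tr}(P_-G)\le\langle N,G\rangle/g$. Thus $\|Z\|_F^2\le2F/g$.

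Next, $G^{1/2}Z+ZG^{1/2}=E+Z^2$, and $-\langle R,E\rangle\ge F$ by convexity. Therefore

$$2\|RG^{1/2}\|_F\|Z\|_F\ge-\langle R,E+Z^2\rangle\ge F-\|R+N\|\,\|Z\|_F^2\ge F/2.$$

Squaring gives the claim. □

**Lemma 2.** *For the Lorentz teacher, if $\mathcal L<1$ at some time, then gradient flow converges to a point representing $G^*$.*

*Proof.* Use the original variables and write $\ell=\mathcal L\circ\Phi$. Cauchy–Schwarz gives

$$s_{\min}(G)\,\|R\|_F\le\|RG\|_F\le\sum_h|a_hRb_h|\,|b_h|\le\tfrac12|\nabla\ell|\,|w|.\tag{7}$$

We have $\|R\|_F^2\ge2\ell$ and $s_{\min}(G)\ge1-\sqrt\ell$. From the given time on, it follows that $|\nabla\ell|\ge c_1\sqrt\ell/|w|$ for some $c_1>0$. Then

$$\tfrac d{dt}\log|w|\le|\nabla\ell|/|w|\le-\tfrac2{c_1}\tfrac d{dt}\sqrt\ell ,$$

so $w$ is bounded. Consequently $|\nabla\ell|\ge c_2\sqrt\ell$ for some $c_2>0$. This gives $\ell\to0$ and $|\dot w|\le-\frac2{c_2}\frac d{dt}\sqrt\ell$, so the path has finite length. □

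## B THE FLOW ON BOUNDED TIME INTERVALS

### B.1 A reference trajectory

**The common output weight.** Define $v_*>0$ by $\kappa v_*(1+2v_*^2)=m$. Let $\bar v(0)=0$ and

$$\dot{\bar v}=\theta_0(1+2\bar v^2),\qquad\theta_0=M\big(m-\kappa\bar v(1+2\bar v^2)\big).$$

Since $\dot\theta_0=-\kappa M(1+6\bar v^2)\dot{\bar v}$, we have

$$0\le\theta_0\le Me^{-\kappa Mt},\qquad0\le v_*-\bar v\le\kappa^{-1}e^{-\kappa Mt}.\tag{8}$$

**The matrix.** Let $\Gamma(0)=mI$ and

$$\dot\Gamma=4v_*S\Gamma,\qquad S=2(G^*-\Gamma)+\theta_1I,\qquad\theta_1=-2\langle\Gamma,G^*-\Gamma\rangle/\operatorname{tr}\Gamma.$$

Then $\Gamma$ is positive definite and diagonal in an eigenbasis of $G^*$. Moreover $\operatorname{tr}(S\Gamma)=0$ and $\operatorname{tr}\Gamma=mM$.

**Lemma 3.** *The quantities $\|\Gamma\|$, $\|\dot\Gamma\|$, $|\theta_1|$ and $|\dot\theta_1|$ are at most $C$. As $t\to\infty$, $\|\Gamma-G^+\|+|\theta_1+2\tau|\to0$, uniformly in $M$ and the teacher.*

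*Proof.* Let $\gamma_i,\gamma_i^+,s_i,\nu_i$ be the eigenvalues of $\Gamma,G^+,S,N$, and let $[\cdot]$ denote the average over $i$. Since $[\gamma]=[\gamma^+]$,

$$J:=[(\gamma-\mu)^2]-[(\gamma^+-\mu)^2]=[(\gamma-\gamma^+)^2]+[\nu\gamma],\qquad\dot J=-4v_*[s^2\gamma]\le0.$$

So $[\gamma^2]$ and $|\theta_1|$ are bounded. The inequality $\dot\gamma_i\le4v_*\gamma_i(C-2\gamma_i)$ then bounds $\gamma_i$. It follows that $|\dot\gamma_i|\le C\gamma_i$ and $|\dot\theta_1|\le C$.

The entropy $[\gamma^+\log(\gamma^+/\gamma)]$ is nonnegative and initially at most $\log(1/g)$. Its derivative is

$$8v_*[(\mu-\gamma)(\gamma-\gamma^+)]\le-4v_*J.$$

Since $J$ is nonincreasing, $J(t)\le C/t$. The formula for $\theta_1$ takes the value $-2\tau$ at $G^+$, so $|\theta_1+2\tau|\le Ct^{-1/2}$. Thus

$$\dot\gamma_i=8v_*\gamma_i\big(\mu_i-\tau-\gamma_i+O(t^{-1/2})\big).$$

Here $|\mu_i-\tau|\ge g$, and $ge^{-Ct_0}\le\gamma_i(t_0)\le C$ at any fixed time $t_0$. Comparison with logistic equations from a large $t_0$ onward gives uniform convergence to $(\mu_i-\tau)_+$. □

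**The hidden weights.** Set $\bar U=\big((1+2\bar v^2)\Gamma/m\big)^{1/2}U(0)$. It satisfies $\dot{\bar U}=(2\bar v\theta_0I+2v_*S)\bar U$.

### B.2 Typical initializations

Let $C_0$ be a large absolute constant. Call an initialization **$(\delta,T)$-typical** if:

1. $\|U(0)\|_\star\le C_0$, $\ \max_h|v_h(0)|\le\delta$, and $\|M\operatorname{avg}u_h(0)u_h(0)^\top-I\|\le\delta$;
2. $|u_h(0)^\top Au_h(0)-\operatorname{tr}A/M|\le\delta$ for all $h$, all $t\le T$, and $A\in\{\Gamma(t),\Gamma(t)S(t)\}$.

We use three standard bounds, valid for both initializations (Vershynin, 2018).

**Fourth moments.** With probability at least $1-e^{-M}$,

$$\sup_{|x|=1}\|\sqrt M\,U(0)^\top x\|_4\le C(\sqrt M+H^{1/4}),$$

with $C$ absolute. For Gaussian columns this is Chevet's inequality with Gaussian concentration. Spherical columns are a bounded multiple of the conditional expectations of Gaussian columns given their directions, so Jensen's inequality transfers the exponential moment bound.

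**Covariance.** For $H\ge M$, the covariance error in condition 1 is at most $C\sqrt{M/H}$ with probability at least $1-2e^{-M}$.

**Quadratic forms.** For fixed $h$, fixed $A$ with $\|A\|\le C$, and $\delta\le1$, the inequality in condition 2 fails with probability at most $2e^{-c\delta^2M}$. The same bound applies to the event $|v_h(0)|>\delta$.

By Lemma 3, the matrices in condition 2 are $C$-Lipschitz in $t$. Take a union bound over the units and a time grid. For fixed $\delta$ and $T$, this gives $c'>0$ such that, for large $M$ and $M^2\le H\le e^{c'M}$, the initialization is typical with probability at least $1-e^{-c'M}$.

### B.3 Tracking the reference

Put $\theta=\operatorname{tr}(G^*-G)$ and $t_1=M^{-1/2}$. The next lemma allows a small forcing, which Appendix D will need.

**Lemma 4.** *Let the initialization be $(\delta,T)$-typical, where $1/M\le\delta\le\delta_0(T)$ and $\delta_0(T)$ is small enough. Suppose (1) holds on $[0,T']\subseteq[0,T]$ with a continuous symmetric $R(t)$ satisfying $\|R-R(G)\|\le\delta$. Then, on this interval,*

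$$d:=\max_h|v_h-\bar v|+\|U-\bar U\|_\star\le C_T\delta,\qquad\int_0^{T'}\|R-\theta_0I-S\|\,dt\le C_T\delta.$$

*For $t_1\le t\le T'$, also $\|G-\Gamma\|+|\theta-\theta_1|+\|R-S\|\le C_T\delta$.*

*Proof.* We work while $d$ is below a small constant; the final bound shows that it stays there. Set

$$\omega=\theta-\theta_0-\theta_1,\qquad\xi=d+\delta+e^{-\kappa Mt},\qquad\chi=\xi+\theta_0(d+\delta).$$

**Step 1: the weights.** Typicality, (6) and (8) give

$$|u_h|^2=1+2\bar v^2+O(d+\delta),\qquad u_h^\top Su_h=O(d+\delta),\qquad\|G-\Gamma\|\le C\xi.$$

Hence $R=(\theta_0+\omega)I+S+O(\xi)$. Substituting in (1),

$$\dot v_h=\dot{\bar v}+\omega|u_h|^2+O(\chi),\qquad\|\dot U-\dot{\bar U}\|_\star\le C(|\omega|+\chi).\tag{9}$$

So $\dot d\le C(|\omega|+\chi)$.

**Step 2: the trace.** Insert (9) into (4), which remains valid under the forcing. Subtract the equation for $\dot\theta_0$, and use $|\dot\theta_1|\le C\le CM\delta$. The result is $\dot\omega=-M\alpha\omega+O(M\chi)$, where

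$$\alpha=\kappa\operatorname{avg}\big((|u_h|^2+4v_h^2)|u_h|^2\big)\ge\kappa/2.$$

Thus

$$\tfrac1M\tfrac d{dt}|\omega|\le-\tfrac\kappa2|\omega|+C\chi,\qquad|\omega(0)|\le CM\delta.\tag{10}$$

**Step 3: combine.** For a large constant $C'$, the function $\Psi=d+C'|\omega|/M$ satisfies

$$\dot\Psi\le C\chi\le C(1+\theta_0)(\Psi+\delta)+Ce^{-\kappa Mt}.$$

Since $\int\theta_0\le1/\kappa$, Gronwall's inequality gives $\Psi\le C_T\delta$. Integrating (10) then gives $\int|\omega|\le C_T\delta$, and with it the integral bound on $R$.

Finally, $\chi\le C_T\delta$ for $t\ge t_1/2$. Solving (10) from that time gives, for $t\ge t_1$,

$$|\omega(t)|\le C_T\delta\,(Me^{-\kappa\sqrt M/4}+1)\le C_T\delta.$$

Together with (8) and Step 1, this proves the pointwise bounds. □

## C PROOF OF SIGN COLLAPSE (THEOREM 1)

The excess loss can be of order $M$, and a single unit may be enough to escape. We therefore need a trapping estimate that controls every unit and does not depend on the dimension.

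**Lemma 5.** *For each $C_1$ there is $\epsilon>0$, depending only on $g,\kappa,C_1$, with the following property. Suppose that at time $T$ we have $\|U\|_\star\le C_1$, $\min_h|u_h|\ge3/4$, and*

$$\max_h|v_h-v_*|+\|P_-U\|_\star+\|E\|+|\operatorname{tr}E|\le\epsilon.$$

*Then gradient flow converges, every $v_h$ stays above $v_*/2$, and $G\to G^+$.*

*Proof.* Constants here may depend on $C_1$. Fix a small $\eta\le\min(g/8,v_*/2,1/4)$. Work on the maximal interval starting at $T$ on which

$$\max_h|v_h-v_*|+\|U-U(T)\|_\star+\|E\|+|\operatorname{tr}E|<\eta.\tag{11}$$

All integrals and suprema are over this interval. We have $R=-N-2E-(\operatorname{tr}E)I$, so $\rho:=\|R+N\|\le g/4$.

**Step 1: the average speed is integrable.** Let $f=F/M$ and $\sigma=(-\dot f)^{1/2}$. By (2), $f(T)\le C\epsilon^2$. By (5) and Lemma 1, $\sigma^2\ge cf$. Hence $\sigma\le-C\frac d{dt}\sqrt f$, and $\int\sigma\le C\epsilon$.

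To bound the trace, use the identity

$$\kappa\operatorname{avg}(v_h\dot v_h)=\frac{\langle R,G\rangle}M=-\frac{\langle N+2E,G\rangle}M-\operatorname{tr}E\,\frac{\operatorname{tr}G}M.$$

The left side is $O(\sigma)$ by (5). By (2), $\langle N+2E,G\rangle/M=O(\sqrt f)=O(\sigma)$. Since $\operatorname{tr}G/M\ge g/2$, we get $|\operatorname{tr}E|\le C\sigma$.

**Step 2: the negative block contracts.** Put $W=(\kappa M/H)^{1/2}U$ and $W_-=P_-W$. Then $\|W\|\le C$, $G=WVW^\top$ and $P_-E=W_-VW^\top$. Therefore

$$\dot W_-=-2NW_-V-4W_-(VW^\top WV)-2(\operatorname{tr}E)W_-V.$$

The first term is $-2v_*NW_-+O(\eta\|W_-\|)$. The second cannot increase the operator norm, because $VW^\top WV\succeq0$. The third is $O(\eta\|W_-\|)$. For small $\eta$, it follows that $\|W_-\|\le C\epsilon e^{-c(t-T)}$.

**Step 3: the error contracts in operator norm.** With $G_2=WV^2W^\top=v_*G^++O(\eta)$,

$$\dot E=W\dot VW^\top+2(RG_2+G_2R).$$

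By (5) and (6), $\|W\dot VW^\top\|\le C\sigma$. Also $\|NG_2\|+\|P_-E\|\le C\|W_-\|$. With $A=G^++P_-\succeq gI$, these estimates give

$$\dot E=-4v_*(AE+EA)+O\big(\sigma+\|W_-\|+\eta\|E\|\big).$$

For small $\eta$, therefore, $\frac d{dt}\|E\|\le-c\|E\|+C(\sigma+\|W_-\|)$. With Steps 1 and 2, this yields $\sup\|E\|+\int\rho\le C\epsilon$.

**Step 4: no unit moves far.** Let $z=\|P_-U\|_\star$. From $\dot U=2RUV$ and (6),

$$\dot z\le(-4gv_*+C\eta)z+C\rho,\qquad\|\dot U\|_\star+\max_h|\dot v_h|\le C(z+\rho).$$

So $\sup z+\int z\le C\epsilon$, and the total movement of $U$ and of each $v_h$ is at most $C\epsilon$.

Finally, $\dot v_h=-|u_h|^2\operatorname{tr}E+O(z+\|E\|)$ and $|u_h|\ge1/2$. By (4), $|\operatorname{tr}E|$ decreases whenever it exceeds $C(z+\|E\|)$. Thus $\sup|\operatorname{tr}E|\le C\epsilon$.

The left side of (11) is now at most $C\epsilon$. If $C\epsilon<\eta$, the interval is $[T,\infty)$. The path has finite length, and $f\to0$ by Step 1. □

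**Conclusion.** Lemma 3 bounds $\|\bar U\|_\star$ by a constant independent of time. Let $C_1$ exceed that constant by one, and take $\epsilon$ from Lemma 5. Note that

$$\|P_-\bar U\|_\star\le C\|\Gamma-G^+\|^{1/2},\qquad\operatorname{tr}E=-\theta-2\tau.$$

Choose $T$ large using Lemma 3, then $\delta$ small using Lemma 4, then $M$ large. Every $(\delta,T)$-typical initialization then satisfies the hypotheses of Lemma 5 at time $T$. Appendix B.2 supplies the probability bound. □

## D PROOF OF THE THRESHOLD (THEOREM 2)

The Lorentz teacher is $\frac12$-admissible for $M\ge4$. By Theorem 1 we may assume $H\ge M^3$. We write $u_h=x_h+y_he$ as in Section 3. The horizon $T$ is a constant chosen later, and every $o(1)$ is uniform in the unit, the width and $t\le T$.

### D.1 The bulk and the rare units

Call a unit **rare** if $y_h(0)^2>M^{-3/4}$, and call the remaining units the **bulk**. A unit is rare with probability at most $2e^{-M^{1/4}/2}$. By Markov's inequality, with probability tending to one the fraction $\phi$ of rare units is at most $e^{-M^{1/4}/4}$. Let $t_*$ be the first time at which

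$$\frac{\kappa M}H\sum_{h\text{ rare}}|v_h|\,|u_h|^2=\frac1M.\tag{12}$$

Up to time $t_*$, the bulk obeys (1) with $\kappa$ replaced by $(1-\phi)\kappa$ and a forcing of norm at most $3/M$. We use the reference trajectory for this value of $\kappa$. Since $m\to1$ and $\kappa\le1$, it has $\sqrt{1+2v_*^2}\to K$ and $v_*>1/2$ for large $M$.

By symmetry and conservation of the trace,

$$\Gamma=(1+O(1/M))P_++p(t)\,ee^\top,\qquad\theta_1=O(1/M),$$

with a scalar coefficient on $P_+$. Put $r=2(1+p)$. Then

$$S=-r\,ee^\top+O(1/M),\qquad\dot p=-4v_*\big(r+O(1/M)\big)p,\qquad p(0)\le1.\tag{13}$$

In particular $2\le r\le4$.

For $A=a_+P_++a_-ee^\top$ and a unit vector $u=x+ye$, we have $u^\top Au-\operatorname{tr}A/M=(a_--a_+)(y^2-1/M)$. Combine this with the first two bounds of Appendix B.2. With probability tending to one, the bulk is $(\delta,T)$-typical with $\delta=CM^{-3/4}$.

Since $\sqrt M\,\delta\to0$, Lemma 4 controls $G-\Gamma$ in Frobenius norm as well. For the whole network and $t_1\le t\le\min(t_*,T)$, we obtain

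$$R=-r(t)\,ee^\top+o(1),\qquad\mathcal L=r(t)^2/4+o(1).\tag{14}$$

**The first phase.** On $[0,\min(t_1,t_*)]$, Lemma 4 gives $\int\|R-\theta_0I\|=o(1)$. Under $R=\theta_0I$, a unit follows $(\bar v,\sqrt{1+2\bar v^2}\,u_h(0))$ exactly. Since $\int\theta_0\le C$, Gronwall's inequality keeps every unit within $o(1)$ of that path. Bounded rare units cannot satisfy (12), so $t_*>t_1$ and

$$(v_h,u_h)(t_1)=(v_*,Ku_h(0))+o(1)\quad\text{for every }h.$$

**The second phase.** Set $B=20(K+1)$, and say that a unit **escapes** when $|u_h|$ first reaches $B$. On $[t_1,\min(t_*,T)]$, up to the unit's escape, (14) and conservation give

$$x_h=Kx_h(0)+o(1),\qquad\dot v_h=-ry_h^2+o(1),\qquad2v_h^2=|x_h|^2+y_h^2-1.\tag{15}$$

In particular $v_h\le v_*+o(1)$.

Finally, $|x_h(0)|^2$ has the law $\mathrm{Beta}(\frac{M-1}2,\frac12)$. For fixed $s\in(0,1)$, therefore,

$$\mathbb P(|x_h(0)|^2\le s)=s^{M/2+o(M)}.\tag{16}$$

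### D.2 Below the threshold

By (16), there is $\zeta>0$ such that, with probability tending to one, $K^2|x_h(0)|^2\ge1+3\zeta$ for all $h$. By (15), every $v_h$ then stays in $[\sqrt\zeta,\,v_*+o(1)]$. Thus $|u_h|\le K+o(1)$, no unit escapes, and $t_*>T$. By (13) and (14), for any given $\epsilon>0$ we can choose $T$ so that $F(T)\le\epsilon$ for large $M$.

After time $T$, work while $|x_h|^2>1+\zeta$ and $|u_h|<B$ for all $h$. Constants may now depend on $\zeta$, but not on $T$. Here $v_h\ge\sqrt{\zeta/2}$, so $G\succeq0$, and (2) gives $\rho=\|R+N\|\le4\sqrt F$. For small $\epsilon$, Lemma 1 and (5) give $\dot F\le-cF$, and hence $\int\rho\le C\sqrt\epsilon$.

Since $P_+N=0$ and $N\succeq0$, we have $|\dot x_h|\le C\rho$ and $\frac d{dt}|u_h|\le C\rho$. For small $\epsilon$, both working conditions therefore hold forever. So $G\to G^+$. The inequality $-\dot F\ge cF$ gives finite path length, as in Step 1 of Lemma 5. This proves (a).

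### D.3 Above the threshold

**Step 1: an invariant cone.** Let $\mathcal C=\{v<0,\ |x|\le|y|/10\}$. Suppose that

$$R=-r\,ee^\top+2Q+qI+o(1),\qquad2\le r\le4,\quad q=\operatorname{tr}Q\le r/5,\tag{17}$$

where $Q$ is a nonnegative combination of matrices $uu^\top$ with $|x|\le|y|/10$. Then $e^\top Qe\le q$ and $|P_+Qe|\le q/10$.

For a unit in $\mathcal C$, the slope $s=x/y$ satisfies

$$\dot s=-2|v|\big(P_+R(s+e)-s\,e^\top R(s+e)\big).$$

At $|s|=1/10$, the inner product of $s$ with the bracket is at least $(r-4.02q)/100-o(1)>0$. So the slope points into the cone. Inside the cone,

$$\dot v\le\big(-r/1.01+3q+o(1)\big)|u|^2\le-|u|^2/2\le-v^2.\tag{18}$$

Thus units cannot leave $\mathcal C$ while (17) holds.

On $[t_1,\min(t_*,T)]$, (17) holds with $Q=0$. By (15) and the choice of $B$, a unit that escapes in this interval lies in $\mathcal C$ and has $v<-1$.

**Step 2: a rare unit grows.** By (16), there is $\zeta>0$ such that, with probability tending to one, some unit has $K^2|x_h(0)|^2\le1-2\zeta$. Until it escapes, (15) gives $y_h^2\ge\zeta$ and $\dot v_h\le-\zeta$. Afterwards, (18) would make it blow up within one unit of time. The flow cannot blow up, so $t_*<T$ for $T=(K+1+B)/\zeta+3$.

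By (12) and the bound on $\phi$, some escaped unit has $v_h(t_*)\le-M^5$. On $[t_1,t_*]$ this unit started positive and obeyed $\dot v_h\ge-(r+o(1))(1+2v_h^2)$. Hence

$$\int_{t_1}^{t_*}r\,dt\ge\frac\pi{2\sqrt2}-o(1)>1.1.$$

By (13) and $v_*>1/2$, we get $p(t_*)\le e^{-2}$. Thus $r_*:=r(t_*)\le2.3$.

**Step 3: the loss falls below one.** Consider the interval $[t_*,t_*+M^{-5}]$. The loss is bounded there by (14), so $\|R\|\le C$. Units that had not escaped by time $t_*$ move by $O(M^{-5})$. Their total contribution to $G$ changes by $O(M^{-4})$ in nuclear norm.

Write the contribution of the units that had escaped as $-Q(t)$. They are all rare, because Lemma 4 keeps the bulk norms below $K+o(1)$. So $\operatorname{tr}Q(t_*)\le1/M$, and

$$G(t)=G(t_*)-Q(t)+o(1)$$

in nuclear norm. By (14) and Step 1, these units stay in $\mathcal C$, and (17) holds with $r=r_*$, for as long as $q\le r_*/5$.

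If that lasted for the whole interval, (18) would make the largest unit blow up. Therefore $q$ reaches $r_*/5$. At that time, expanding the quadratic loss around $G(t_*)$ gives

$$\mathcal L\le\frac{r_*^2}4-\frac{r_*q}{1.01}+\frac32q^2+o(1)\le0.112\,r_*^2+o(1)<\frac23.$$

Lemma 2 now proves (b). □

## E PROOF OF COROLLARY 3

Constants here may depend on the fixed network and initialization. Almost surely, the coefficients of $\mathcal L_n$ converge to those of $\mathcal L+\frac12$. By strong convexity, $\widehat G_n\to G^*$, $\widehat G_n^+\to G^+$ and $\nabla\mathcal L_n(\widehat G_n^+)\to N$.

Let $w_\infty$ be the limit of the population flow. Define $F_n(w)$ as $\mathcal L_n(\Phi(w))-\mathcal L_n(\widehat G_n^+)$ in the trapped case, and as $\mathcal L_n(\Phi(w))-\mathcal L_n(\widehat G_n)$ in the successful case. Then $F_n(w_\infty)\to0$. On a fixed ball around $w_\infty$, for all large $n$,

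$$F_n\ge0,\qquad|\nabla F_n|^2\ge cF_n.$$

In the trapped case this is Lemma 1, applied with $g/2$, together with $\min_ha_h>0$. In the successful case it follows from (7) for $\mathcal L_n$, since $G^*$ is invertible.

For small step size $\eta$, a step from the inner half of the ball stays in the ball and lowers $F_n$ by at least $\frac\eta2|\nabla F_n|^2$. Consequently

$$|w_{k+1}-w_k|\le C\big(\sqrt{F_n(w_k)}-\sqrt{F_n(w_{k+1})}\big).$$

For large $n$, iterates that enter a sufficiently small fixed neighborhood of $w_\infty$ therefore stay in the inner half and converge, with $F_n\to0$. The population flow enters that neighborhood at a finite time. By convergence of Euler's method and continuous dependence on the coefficients, gradient descent also enters it for all small $\eta$ and large $n$. □
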